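# A SHORT PROOF OF HOOKER'S ELIMINATION THEOREM FOR NONLINEAR NETWORK LOCATION

Claude

*Autonomous unpublished manuscript*

Suppose that the cost of a facility on a network is a convex, nondecreasing and "semiseparable" function of its distances to the nodes. Hooker showed that cost never rises as the facility moves along a shortest-path tree, from the "treelike segment" at which the tree is rooted to a point that is optimal for the tree. We give a self-contained proof that compares two chords of one convex function. It needs no decomposition of the network, and it allows any point to be the root. A separate argument shows that convexity can be replaced by continuity when the other two assumptions are kept.

---

Hooker (1986) minimizes a convex function of distances on a network by cutting the arcs into segments and searching each one. His central structural result, Theorem 3 of that paper, explains why many of the searches can be skipped. When cost is also nondecreasing and semiseparable, solving one problem on a tree disposes of a whole path of segments in the network. We call this result the *elimination theorem*.

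The obstacle to proving it is that the network objective is generally not convex along the path, because shortest routes change as the facility moves. Hooker therefore works one segment at a time, so that the routes stay fixed. Our purpose is to show that the changes of route can be ignored. At an arbitrary point of the path we record the amounts by which the tree overstates the distances, and we subtract these same amounts from there onward. This yields a convex function that touches the true objective at the chosen point and stays above it. Being convex, it can be shown never to rise by looking only at the end of the path.

Section 1 states the problem and recalls earlier work, and Section 2 supplies the definitions. Section 3 proves the elimination theorem and compares the proof with the original. Section 4, which that proof does not use, treats continuous costs that need not be convex.

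## 1. The Problem and Its Background

Let $G$ be a finite, connected, undirected network with positive arc lengths and nodes $v_1,\dots,v_n$. Points interior to arcs count as points of $G$. Write $d$ for shortest-path distance, and put

$$\delta(x)=(d(x,v_1),\dots,d(x,v_n)).$$

For a cost function $f:R^n_+\to R$, the single-facility problem is

$$\min_{x\in G}\ z(x)=f(\delta(x)). \tag{1}$$

We evaluate $f$ only on the nonnegative orthant $R^n_+$, so costs defined on all of $R^n$ are covered by restriction. Inequalities between vectors are read coordinatewise, and $f$ is *nondecreasing* if $u\le u'$ implies $f(u)\le f(u')$.

On an arc $(v_j,v_k)$ of length $b$, the point $t$ units along from $v_j$ lies at distance

$$\min\{t+d(v_j,v_i),\ b-t+d(v_k,v_i)\}$$

from $v_i$. This description was already used by Hakimi (1964) for centers and medians. Each node thus contributes at most one breakpoint to the arc, and the closed intervals into which the breakpoints cut it are Hooker's *treelike segments*. On each of them $\delta$ is affine, so that $z$ is convex there whenever $f$ is. Hooker's basic algorithm accordingly solves (1) with one line search per segment.

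Trees are easier. Dearing, Francis and Lowe (1976) showed that distance functions are convex along the paths of a tree, and that this kind of convexity characterizes trees. On general networks, Shier and Dearing (1983) characterized local optima for a class of nonlinear costs. The elimination theorem connects the two settings by drawing conclusions about a network from the optimum on one of its trees. We know of no earlier proof other than Hooker's. His article builds on his thesis (Hooker 1984), whose text we have not examined, and our comparisons are with the article.

## 2. Shortest-Path Trees and Semiseparable Costs

Let $T\subseteq G$ be a tree that contains every node. Define $d^T$, $\delta^T$ and $z^T=f\circ\delta^T$ as before, but with travel confined to $T$. Clearly $\delta\le\delta^T$ on $T$. We call $T$ a *shortest-path tree rooted at the point* $r\in T$ if $\delta^T(r)=\delta(r)$. It is *rooted at a treelike segment* $S\subseteq T$ if it is rooted at every point of $S$.

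The function $f$ is *semiseparable* if

$$f(u+e+\alpha\sigma)\le f(u+e)\quad\text{implies}\quad f(u+\alpha\sigma)\le f(u) \tag{2}$$

whenever $\alpha\ge0$, $\sigma\in\{1,-1,0\}^n$, the vectors $u$, $u+\alpha\sigma$ and $e$ are nonnegative, and $e_i=0$ unless $\sigma_i=1$. In words, a move that does not raise cost still does not raise it if the distances it lengthens start out shorter.

This is Hooker's definition (17) in vector notation. After permuting coordinates, his blocks correspond to $u=(x,y+\alpha1_t,z)$, $\sigma=(1_s,-1_t,0)$ and $e=(\Delta x,0,0)$. We read the term $1_t$ in his premise as $\alpha1_t$, in agreement with his (29) and with the use he makes of the definition.

## 3. The Elimination Theorem

Segments play no part in the argument, so we state the result for an arbitrary root.

**Theorem 1.** *Let $f$ be convex, nondecreasing and semiseparable. Let $T$ be a shortest-path tree rooted at a point $r$, and let $x^*$ minimize $z^T$ on $T$. Then $z$ is nonincreasing along the path of $T$ from $r$ to $x^*$.*

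**Proof.** Identify the path with $[0,\ell]$ by arc length, so that $r=0$ and $x^*=\ell$. The path of $T$ from $r$ to $v_i$ meets it in an initial interval $[0,t_i]$, and so

$$d^T(t,v_i)=|t-t_i|+d^T(t_i,v_i). \tag{3}$$

Fix $p<q$ in $[0,\ell]$, and put $e=\delta^T(p)-\delta(p)\ge0$. If $t_i\ge p$, the tree path from $p$ to $v_i$ is the tail of a shortest path, so $e_i=0$. If $t_i<p$, then for $t\ge p$ we have $d^T(t,v_i)-e_i=d(p,v_i)+t-p\ge d(t,v_i)$, by (3) and the triangle inequality. Together the two cases give $\delta^T(t)-e\ge\delta(t)\ge0$ on $[p,\ell]$. Hence

$$h(t):=f(\delta^T(t)-e)\ \ge\ z(t)\quad\text{on }[p,\ell],\qquad h(p)=z(p). \tag{4}$$

The function $h$ is convex, because $f$ is convex and nondecreasing and its arguments are convex by (3).

Choose $s\in[p,\ell)$ with no $t_i$ in $(s,\ell)$. Then $\delta^T(\ell)=\delta^T(s)+(\ell-s)\sigma$, where $\sigma_i=1$ if $t_i\le s$ and $\sigma_i=-1$ otherwise. In the latter case $e_i=0$. Since $z^T(\ell)\le z^T(s)$, we may apply (2) with $u=\delta^T(s)-e$ and $\alpha=\ell-s$ to get $h(\ell)\le h(s)$.

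The slope of a chord of a convex function does not decrease when its endpoints move to the right. Therefore

$$\frac{z(q)-z(p)}{q-p}\ \le\ \frac{h(q)-h(p)}{q-p}\ \le\ \frac{h(\ell)-h(s)}{\ell-s}\ \le\ 0. \qquad\blacksquare$$

**Corollary 1** (Hooker 1986, Theorem 3). *Let $f$ be convex, nondecreasing and semiseparable. Let $T$ be a shortest-path tree rooted at a treelike segment $S$, and let $x^*$ minimize $z^T$ on $T$. Then $z$ is nondecreasing along the path of $T$ that leads from $x^*$ to $S$ and on through $S$. If $x^*\in S$, this holds toward both ends of $S$.*

**Proof.** Apply Theorem 1 with $r$ equal to each end of $S$ in turn, and reverse the direction of travel. If $x^*\notin S$, the path to the farther end contains all of $S$, since no node is interior to $S$. $\blacksquare$

No point of the path is therefore better than $x^*$, which is what allows Hooker's algorithm to discard the segments along it.

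Two ideas in this proof are Hooker's. One is that tree and network distances agree for the nodes lying ahead of the facility. The other is that semiseparability removes the excess distance to the nodes lying behind. Formula (3) is the elementary form of the convexity studied by Dearing, Francis and Lowe. Proving descent by means of an upper bound that touches the objective is the standard device of majorization algorithms (see Hunter and Lange 2004).

The simplification comes from the particular upper bound $h$. The original proof first covers the path by treelike segments, relying on the decomposition in Hooker's Lemma 3 and Corollaries 1 and 2. On each segment it cuts the tree, writes out the tree and network distances at two points, and transfers an inequality from the former to the latter, in his (19)–(25). That inequality comes from the tree convexity results quoted as his Theorem 1 and Lemma 1.

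Here any two points $p$ and $q$ are compared directly, however many nodes and changes of route lie between them. The triangle inequality takes the place of the decomposition, and semiseparability is applied once, on the last stretch before $x^*$.

## 4. An Extension to Nonconvex Costs

At the price of a longer argument, semiseparability can also do the work of convexity. Condition (2) resembles the single-crossing conditions of Milgrom and Shannon (1994), and the passage to a coordinatewise maximum below is familiar from that literature. The last paragraph of the proof proceeds interval by interval, as Hooker's proof does.

**Theorem 2.** *The conclusions of Theorem 1 and Corollary 1 hold for every continuous, nondecreasing and semiseparable $f$.*

**Proof.** Keep the notation of (3). Call a nondegenerate closed subinterval of $[0,\ell]$ *plain* if no $t_i$ lies in its interior. On a plain interval $\delta^T$ is affine, with a slope vector in $\{1,-1\}^n$.

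We first show that $z^T$ is nonincreasing on $[0,\ell]$. If it is not, then $z^T(a)<z^T(b)$ for some plain interval $[a,b]$. By continuity there is a first point $m\in[b,\ell]$ at which $z^T$ takes its minimum value $z^T(\ell)$, and $m>b$ because $z^T(b)>z^T(a)$. Divide $[a,b]$ into equal parts of a length $\alpha$ so small that $[m-2\alpha,m]$ is a plain subinterval of $[b,m]$. For one of these parts, say $[c,c+\alpha]$, we have $z^T(c)<z^T(c+\alpha)$.

Put $u=\delta^T(c)$ and $u'=\delta^T(m-\alpha)$, and let $\sigma$ and $\sigma'$ be the slope vectors on $[c,c+\alpha]$ and $[m-2\alpha,m]$. Then

$$f(u+\alpha\sigma)>f(u),\qquad f(u'+\alpha\sigma')<f(u'). \tag{5}$$

Set $\rho_i=1$ if $u'_i>u_i$, and $\rho_i=-1$ otherwise. By (3), $\sigma_i=1$ forces $u'_i>u_i$, and $\sigma'_i=-1$ forces $u'_i<u_i$. Thus $\sigma\le\rho\le\sigma'$. Also $u'_i\ge\alpha$ for all $i$, since $u'\pm\alpha\sigma'$ are both distance vectors. Hence $u+\alpha\rho$ and $u'+\alpha\rho$ are nonnegative, and since $f$ is nondecreasing, (5) gives

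$$f(u+\alpha\rho)>f(u),\qquad f(u'+\alpha\rho)<f(u'). \tag{6}$$

Let $w$ be the coordinatewise maximum of $u$ and $u'$. The vector $w-u$ vanishes except where $\rho_i=1$. The first inequality in (6) and the contrapositive of (2) therefore give $f(w+\alpha\rho)>f(w)$. The vector $w-u'$ vanishes except where $\rho_i=-1$. The second inequality and the same contrapositive, applied at $u'+\alpha\rho$ in direction $-\rho$, give $f(w)>f(w+\alpha\rho)$. This contradiction shows that $z^T$ is nonincreasing.

Now let $[p,q]$ be any plain interval, and define $e$ and $h$ as in the proof of Theorem 1. Statement (4) still holds, since it did not use convexity. If $e_i>0$, then $t_i<p$, so the $i$th slope on $[p,q]$ is $1$. Thus (2) turns $z^T(q)\le z^T(p)$ into $h(q)\le h(p)$, and (4) yields $z(q)\le z(p)$. The points $t_i$ cut the path into finitely many plain intervals, so $z$ is nonincreasing on all of it. The statement for segments follows as in Corollary 1. $\blacksquare$

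An example is the nonlinear center cost $f(u)=\max_i g_i(u_i)$, studied on trees by Dearing (1977) and Francis (1977). Let each $g_i$ be continuous and strictly increasing, but not necessarily convex. To verify (2), suppose its premise holds with $\alpha>0$, and let $j$ attain the maximum in $f(u+e)$. Then $\sigma_j\ne1$, for otherwise the move would raise cost. So $e_j=0$, and

$$f(u+\alpha\sigma)\le f(u+e+\alpha\sigma)\le f(u+e)=g_j(u_j)\le f(u).$$

Theorem 2 therefore justifies Hooker's elimination rule for these costs as well.
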